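# A CONVERSE OF THE REDUCTION THEOREM FOR DECISION MODELS WITH INCOMPLETE INFORMATION

Claude

*Autonomous unpublished manuscript*

A decision model with incomplete information is usually solved by taking the posterior distribution of the concealed state as the new state, possibly after a summary of the past rewards has been attached to the concealed state. We determine the criteria for which this is legitimate. For every bounded Borel criterion and every summary, the worst-case loss of the method is computed exactly. If there is no summary, or if it has a bounded number of values, the loss vanishes if and only if the criterion is a sum of one-stage rewards. Every other criterion already fails in a nonstationary model with three concealed states, four observed states and two actions.

*AMS 2020 subject classifications.* Primary 90C40; Secondary 93E20, 60G35, 03E15.

*Key words and phrases.* Decision model, concealed state, posterior distribution, Markov plan, additive criterion.

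**0. Introduction.** The standard treatment of a partly observed decision model replaces the concealed state by its posterior distribution. The method goes back to Åström [1] and Dynkin [7]. Rhenius [17] and Yushkevich [20] justified it for Borel spaces. Its purpose is to allow a restriction to Markov plans, which choose the action from the stage number, the observed state and the present posterior. These results concern the expectation of a sum of rewards.

Many criteria are not of this form. Examples are the lim sup of Dubins and Savage [6], the lim inf, the pathwise long-run average, and the probability of acceptance by an automaton. Under complete information, Markov plans suffice for several such criteria. Hill and Pestien [10] proved this for products and for the lim inf. Hill [9] proved it for the lim sup with finitely many states, and the approach of Sonin [18] covers time-dependent data. Kiefer, Mayr, Shirmohammadi and Totzke [13] showed that Hill's theorem fails for countably many states.

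Under incomplete information the usual remedy is to enlarge the concealed state by a summary of the past, such as the accumulated reward [2] or the state of an automaton [3]. It is known that exponential utility calls for a modified posterior [11], and that the support of the posterior is not enough for objectives of lim inf type [4]. These results treat particular criteria. We know of no earlier condition which is both necessary and sufficient.

This article gives such conditions. Theorem 3 shows that the worst-case loss of Markov plans equals the largest change in the expected criterion which is compatible with fixed one-stage distributions. Giving the plans an additional finite memory does not reduce this loss. Theorem 9 shows that, for bounded summaries, the loss is zero only for additive criteria, and that very small models detect every failure. Thus none of the non-additive results just mentioned carries over to nonstationary models with incomplete information. The main step is Theorem 6. It gives a model with three concealed states in which the lim sup has value 1, although every Markov plan earns 0.

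The tree search in Theorem 6 adapts the idea of [13]. Storing a counter in a ratio of small probabilities goes back to Freivalds [8]. Lemma 5 is a consequence of the percolation bound of Lyons [14], and its proof follows Marchal [15]. Lemma 8 uses a description of comeager sets due to Talagrand [19]. Notation follows [17] where possible.

**1. Definitions.** All spaces are standard Borel and all maps are Borel. A Markovian decision model (MDM) has an observed state space $Z$, a concealed state space $Z'$ and an action space $A$. It has an initial probability measure (p.m.) $q_0$ on $Z\times Z'$, and transition probabilities (t.p.'s) $q_n$ from $Z\times Z'\times A$ to $Z\times Z'$. A *plan* $\Pi$ is a sequence of t.p.'s $\Pi_n(h_n;\cdot)$ to $A$, where $h_n=(z_1,a_1,\dots,z_n)$. The set of plans is $\Delta$, and $P_\Pi$ is the law of the process.

Fix a space $C$ of *outcomes*, for example the possible rewards. The model also specifies recording times $t_1<t_2<\cdots$ and maps $\rho_k$, which produce the outcomes
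$$c_k=\rho_k(z_{t_k},z'_{t_k},a_{t_k}).$$
A *criterion* is a bounded Borel function $f:C^{\mathbb N}\to\mathbb R$, and
$$G_\Pi=\int f(c_1,c_2,\dots)\,dP_\Pi .$$
We call a MDM *small* if $|Z|\le4$, $|Z'|\le3$, $|A|=2$ and $t_k=k$ for all $k$.

A *summary* consists of spaces $S_0,S_1,\dots$, where $S_0$ is a single point, and maps $\delta_k:S_{k-1}\times C\to S_k$. For $c\in C^{\mathbb N}$ define recursively
$$e_k(c)=(s_{k-1}(c),c_k),\qquad s_k(c)=\delta_k(e_k(c)).$$
The summary is *bounded* if $\sup_k|S_k|<\infty$, and *trivial* if every $S_k$ is a single point. The criterion and the summary are fixed in what follows, while the model varies.

Two p.m.'s $\mu,\nu$ on $C^{\mathbb N}$ are *stagewise equal*, written $\mu\approx\nu$, if for every $k$ they give $e_k$ the same distribution. Put
$$W(f)=\sup\Big\{\int f\,d\mu-\int f\,d\nu:\ \mu\approx\nu\Big\}.$$

**2. Markov plans.** The *enlarged concealed state* at stage $n$ is $(z'_n,s_k)$, where $k$ is the number of recording times before $n$. With this concealed state we again have a MDM. We use the construction of [17, Section 3] in the following form. There are maps $v_n=v_n(h_n)$ and t.p.'s $p_n$, independent of the plan, such that under every $P_\Pi$, conditionally on $(h_n,a_n)$,

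(i) the enlarged concealed state has distribution $v_n$;

(ii) $(z_{n+1},v_{n+1})$ has distribution $p_n(z_n,v_n,a_n;\cdot)$.

We call $v_n$ the *posterior*. A *Markov plan* has the form $\Pi_n(z_n,v_n;\cdot)$. It may randomize and may depend on $n$.

More generally, $\Gamma_M$ denotes the Markov plans with a register $b_n\in\{1,\dots,M\}$. Here $b_1=1$, and $(a_n,b_{n+1})$ is drawn from a t.p. depending on $(n,z_n,v_n,b_n)$. Thus $\Gamma_1$ is the set of Markov plans. The worst-case loss is
$$L_M(f)=\sup_{\text{MDM's}}\Big(\sup_{\Pi\in\Delta}G_\Pi-\sup_{\sigma\in\Gamma_M}G_\sigma\Big).$$

The first lemma is the classical argument of Derman and Strauch [5].

**Lemma 1.** *For every $\Pi\in\Delta$ there is a deterministic Markov plan $g$ with $G_g\ge G_\Pi-W(f)$.*

**Proof.** Let $\sigma_n(z_n,v_n;\cdot)$ be a conditional distribution of $a_n$ given $(z_n,v_n)$ under $P_\Pi$. By (ii) and induction, $(z_n,v_n,a_n)$ has the same law under $P_\sigma$ and $P_\Pi$. By (i), so has each $e_k$. Hence $G_\sigma\ge G_\Pi-W(f)$.

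Represent $\sigma_n$ as $g_n(z_n,v_n,u_n)$, with independent uniform variables $u_n$. By Fubini's theorem, some fixed sequence $(u_n)$ gives a value of at least $G_\sigma$. ∎

**3. Construction of a model with a deterministic posterior.** We now show that the one-stage distributions are all that a Markov plan can be relied on to reproduce.

**Lemma 2.** *Let $\mu\approx\nu$, $M\in\mathbb N$ and $\varepsilon>0$. There is a MDM with the following properties.*

(a) *The posterior $v_n$ depends only on $n$.*

(b) *Under some plan the outcome sequence has law $\mu$.*

(c) *For every $\sigma\in\Gamma_M$ and every Borel set $B$, $\ |P_\sigma(c\in B)-\nu(B)|\le\varepsilon$.*

**Proof.** Take $Z=A=\mathbb Z$. We first describe an *exchange phase* of length $L\ge3$, which acts on a concealed pair $\omega=(\omega_1,\omega_2)$. Put $K=ML$. At the start, a position $i\in\mathbb Z/L\mathbb Z$ and a function $u:\mathbb Z/K\mathbb Z\to\{-1,1\}$ are drawn uniformly and independently, and are concealed.

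At each of the $L$ stages, the action $a$ moves $i$ to $i+u(a)$. If this move is between $L-1$ and $0$, in either direction, $\omega_1$ and $\omega_2$ are exchanged. Then a uniform $\xi\in\mathbb Z/K\mathbb Z$ is drawn, $u$ is replaced by $u(\cdot+\xi)$, and $\xi$ becomes the next observed state. After the phase, $i$ and $u$ are discarded. At stages outside these phases the action is ignored and the next observed state is 0.

The model runs in cycles. At the start of cycle $k$ the concealed state is a pair $(x,y)$ of outcome sequences. For $k=1$ they are independent, with laws $\mu$ and $\nu$. Let $\tau_k$ be the coupling of $\mu$ and $\nu$ in which the two sequences have the same value of $e_k$ and are conditionally independent given that value. It exists because $\mu\approx\nu$. Cycle $k$ has three parts.

(α) Draw $x'$ from $\mu(\cdot\mid e_k=e_k(y))$ and, independently, $y'$ from $\nu(\cdot\mid e_k=e_k(x))$. Put $\omega_1=(x',y)$ and $\omega_2=(x,y')$. Run an exchange phase.

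(β) Record as $c_k$ the $k$th term of the second sequence in $\omega_1$. Replace $\omega_2$ by a fresh draw from $\tau_k$, conditioned to have the same value of $s_k$ as $\omega_1$. Run another exchange phase.

(γ) Take the first sequence of $\omega_2$ as the new $x$, and the second sequence of $\omega_1$ as the new $y$.

Choose the lengths $L_1,L_2,\dots$ of the successive phases so that $\sum_j2L_j^{-1/2}\le\varepsilon$.

(a) We claim that the following holds at the start of cycle $k$, given any possible observed history. The sequences $x,y$ have laws $\mu,\nu$. Both $s_{k-1}(x)$ and $s_{k-1}(y)$ equal the summary of the recorded outcomes, and $x,y$ are conditionally independent given that value.

Assume this for $k$. In (α) the pairs $\omega_1,\omega_2$ both have law $\tau_k$ and are conditionally independent given their common value of $s_{k-1}$. Their joint law is therefore exchangeable. For fixed $a$ and $\xi$, one stage of the phase permutes the values of $(i,u)$, and either exchanges the pairs or leaves them alone according to $(i,u)$. It thus preserves the product of the law of $\omega$ and the uniform law of $(i,u)$. The observation $\xi$ is independent of the preceding concealed state, and an exchange does not alter the summary. So throughout the phase the posterior does not depend on the history.

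In (β) the same reasoning applies with $s_k$ in place of $s_{k-1}$. Part (γ) then gives the claim for $k+1$.

(b) Number the stages of a phase $1,\dots,L$. In terms of the initial function $u$, the move at stage $t$ is $u(I_t)$, where
$$I_t=a_t+\xi_1+\dots+\xi_{t-1}\pmod K .$$
A plan which remembers the observations can keep $I_t=0$. The position then goes once round the cycle, so there is exactly one exchange. If this is done in every phase, $x$ is retained in every cycle and the outcome sequence is $x$.

(c) Let $\sigma\in\Gamma_M$. By (a), its actions are functions of the $\xi$'s and of its own randomization. They are independent of the initial $(i,u)$ of the phase.

Let $t'\ge t+2$, and fix the randomization and all the $\xi$'s except $\xi_t$. Then $I_t$ is fixed, and $a_{t'}$ depends on $\xi_t$ only through the register at stage $t+2$. Hence $I_{t'}=I_t$ for at most $M$ values of $\xi_t$. The displacement $X=\sum_tu(I_t)$ therefore satisfies
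$$EX^2=\sum_{t,t'}P(I_t=I_{t'})\le3L+L^2M/K=4L .$$

Regard the initial position $i$ as an integer in $\{0,\dots,L-1\}$. The number of exchanges is even if $i+X$ also lies in this set. It is thus odd with probability at most $E|X|/L\le2L^{-1/2}$. With probability at least $1-\varepsilon$ it is even in all phases. In that event $y$ is always retained and the outcome sequence is $y$. ∎

Lemmas 1 and 2 give the two inequalities in

**Theorem 3.** *For every criterion, every summary and every $M\in\mathbb N$,*
$$L_M(f)=W(f).$$
*In particular, Markov plans attain the supremum of $G_\Pi$ arbitrarily closely in all MDM's if and only if $\int f\,d\mu$ is determined by the separate distributions of $e_1,e_2,\dots$ under $\mu$.*

For example, take $C=\{0,1\}$, the trivial summary, and $f(c)=\liminf_n n^{-1}\sum_{k\le n}c_k$. Divide time into blocks whose lengths grow very rapidly. Let block $j$ consist of zeros with probability $1/j$, and of ones otherwise. If these events are nested, then $f=1$ almost surely. If they are independent, then $f=0$ almost surely. Hence $L_M(f)=1$.

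**4. Two finite models.** The model of Lemma 2 has a large concealed space and many unrecorded stages. To dispense with both we need two special models. In them, certain states $(z,z')$ are *marked* at each stage, and the posterior is that of $z'$ alone.

**Lemma 4.** *There is a stationary MDM with $|Z|=3$ and $|Z'|=|A|=2$ in which the probability of infinitely many marks is $1/2$ under some plan and $1$ under every Markov plan.*

**Proof.** Let $Z=\{*,0,1\}$ and $Z'=A=\mathbb Z/2\mathbb Z$. Start at $(*,\theta)$ with $\theta$ uniform. From $(*,\theta)$, action $a$ leads to $(\xi,\theta+a+\xi)$, where $\xi$ is a fresh fair bit. From $(\xi,\theta')$ the process goes to $(*,\theta')$. Mark $(\xi,\theta')$ if $\xi+\theta'=1$.

A plan which always uses the preceding $\xi$ as its action keeps $\xi+\theta'$ constant, and this constant is a fair bit. The posterior is always uniform. So the actions of a Markov plan at the state $*$ are independent of the past, and the successive values of $\xi+\theta'$ are independent fair bits. ∎

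The opposite situation is harder to arrange. We need an estimate for trees.

**Lemma 5.** *In a finite rooted tree whose leaves all have depth $J\ge1$, let the edges be open independently, each with probability at most $1/2$. Let $q$ be the probability of an open path from the root to a leaf. Let $N$ be the number of edges in the open cluster of the root. Then $q\le4J^{-2}EN$.*

**Proof.** Put $\gamma=-\log(1-q)\ge q$. We prove $J^2\gamma\le4EN$ by induction. Let $p_i$ be the probabilities of the edges at the root. For $J=1$ we have $\gamma=-\sum\log(1-p_i)\le2\sum p_i$.

For $J>1$, let $q_i,\gamma_i,N_i$ refer to the subtrees. By convexity in $p_i$,
$$\gamma=-\sum_i\log(1-p_iq_i)\le\sum_ip_i\,\psi(\gamma_i),\qquad \psi(x)=-2\log\frac{1+e^{-x}}2 .$$
Now $\psi(0)=0$ and $\psi'(x)=2/(1+e^x)\le(1+x/4)^{-2}$. Integration and the Cauchy–Schwarz inequality give
$$\psi(x)\le\frac{4x}{4+x}\le\frac{4+(J-1)^2x}{J^2}.$$
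Hence $J^2\gamma\le4\sum_ip_i(1+EN_i)=4EN$. ∎

**Theorem 6.** *There is a MDM with four observed states, three concealed states and two actions such that*
$$\sup_{\Pi\in\Delta}P_\Pi(\text{infinitely many marks})=1,$$
*whereas this probability is $0$ for every Markov plan.*

**Proof.** Let
$$Z=\{0,1,\text{idle},\text{dead}\},\qquad Z'=\{0,+1,-1\},\qquad A=\{\text{wait},\text{move}\}.$$
Write $\theta$ for the concealed state. Only the very unlikely value $\theta=0$ can produce marks. The other two values will store a counter and enforce rules about it.

The process starts at $(\text{idle},0)$, and "dead" is absorbing. Time is divided into rounds.

*A round of size $J\ge2$.* Fix a depth-first tour of the full ternary tree of depth $J$. It traverses each edge once downwards and once upwards. Let $T$ be its number of steps, and $\ell_t$ its depth before step $t$. Put
$$\kappa=4/J^2,\qquad\lambda=T^2J^2,\qquad R=\lambda^{J+2T},\qquad p=1/(1+2R).$$

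The round has stages $0,1,\dots,T$. At stage 0, unless the process is dead, "wait" leads to "idle" and "move" *enters* the round. On entry the observed state becomes 0, and $\theta$ is drawn afresh, taking the values $0,+1,-1$ with probabilities $p,Rp,Rp$. At all other times $\theta$ is unchanged. The state "idle" persists until stage 0 of the next round.

At a stage $t\ge1$ with $z\in\{0,1\}$ the transitions are as follows. If $\theta=0$, a move at a downward step leads to the observed states 0 and 1 with probability $1/2$ each. In all other cases with $\theta=0$ the next observed state is 0. Put $\eta=1$ for a transition to 1, $\eta=-1$ for a move at an upward step, and $\eta=0$ otherwise.

If $\theta=\pm1$, the probability of each of these transitions is multiplied by $\lambda^{\theta\eta-2}$. In addition the process dies with probability
$$\begin{cases}\kappa\lambda^{\ell_t+2t-2}/R&\text{if }\theta=-1\text{ and the action is move},\\ T\lambda^{-\ell_t+2t-2}/R&\text{if }\theta=+1\text{ and the action is wait at an upward step},\\ 0&\text{otherwise.}\end{cases}$$
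The multipliers and the death probabilities are at most $1/2$. The remaining probability goes to "idle". A mark occurs at stage $t\ge1$ if $\ell_t=J$, $z=1$ and $\theta=0$.

The whole model consists, for $i=1,2,\dots$ in turn, of $1/p$ rounds of size $J=2^i$.

*The posterior and the risk.* Let $j_t$ be the sum of the $\eta$'s of the round before stage $t$. As long as $z\in\{0,1\}$, Bayes' formula gives
$$v(\theta)/v(0)=R\lambda^{\theta j_t-2t+2},\qquad\theta=\pm1.\tag{1}$$
So the posterior depends only on $t$ and $j_t$.

Fix a plan, and condition on the past and on entry into the round. Let $Q$ be the law of the round given also $\theta=0$. Define the cost of stage $t$ to be
$$\begin{cases}\kappa\lambda^{\ell_t-j_t}&\text{for a move},\\ T\lambda^{j_t-\ell_t}&\text{for waiting at an upward step},\\0&\text{otherwise,}\end{cases}$$
and let $Y$ be the total cost of the round. Multiplying (1) by the death probabilities and summing over histories, we obtain
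$$P(\text{a mark in the round})=p\,Q(\text{a mark}),\qquad P(\text{death in the round})=p\,E_QY.\tag{2}$$

Call it *illegal* to move when $j_t<\ell_t$, or to wait at an upward step when $j_t=\ell_t$. Up to the first illegal action we have $0\le j_t\le\ell_t$. We may then picture an explorer at depth $j_t$ on the path from the root to the current vertex of the tour. When the tour descends from the explorer's vertex, the explorer may try to follow, and succeeds with probability $1/2$. When the tour ascends from that vertex, the explorer must follow. Under $Q$, a mark occurs when the explorer reaches a leaf.

A legal move costs $\kappa$, and legal waiting costs at most $T/\lambda$ per stage. The first illegal action costs at least $T$.

*A good plan.* Act legally, and try every available descent until a leaf is reached. After that, make only the compulsory ascents.

From any vertex entered, the search reaches a leaf below it with conditional probability at least $1/2$. This follows by induction on the height, since $1-(3/4)^3\ge1/2$. After a leaf has been reached, no new vertex is entered. Hence $Q(\text{a mark})\ge1/2$, and on average at most two vertices are entered at each depth. The expected number of moves is at most $6J+2J$, so
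$$E_QY\le8J\kappa+T^2/\lambda\le33/J .$$

Use this plan in all rounds of size at least $2^m$, and do not enter the earlier rounds. By (2), the probability of ever dying is at most $66\cdot2^{-m}$. On the event of survival, the conditional probabilities of a mark in the successive rounds have infinite sum. Lévy's extension of the Borel–Cantelli lemma then gives infinitely many marks almost surely on that event. So the supremum is 1.

*Markov plans.* Consider the downward step along an edge $e$, and suppose that play has been legal and $j_t=\ell_t$. The posterior is then determined by (1). The observed state is also determined: it is 1 if the preceding step of the tour was downward, and 0 otherwise. A Markov plan therefore moves with a probability that depends only on $e$ and on the round.

Draw the decisions and coin tosses for these situations in advance, independently for all edges. Call $e$ open if the decision is to move and the toss succeeds. This is a percolation as in Lemma 5.

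Let $U$ be the event that an illegal action occurs. Outside $U$, the explorer descends exactly the $N$ edges of the open cluster, so $Y\ge\kappa N$. On $U$ we have $Y\ge T\ge1+\kappa N$, because $N\le T/2$ and $\kappa\le1$. By Lemma 5,
$$Q(\text{a mark})\le Q(U)+\kappa EN\le E_QY .$$
By (2), in each round a mark is at most as probable as death. The probabilities of death in the different rounds have sum at most 1. By the Borel–Cantelli lemma, only finitely many rounds contain a mark, almost surely. ∎

**5. Equivalence of sufficiency and additivity.** In Lemmas 7 and 8 we assume that
$$\sup_{\sigma\in\Gamma_1}G_\sigma=\sup_{\Pi\in\Delta}G_\Pi\quad\text{in every small MDM.}\tag{3}$$
Juxtaposition denotes concatenation. We write $[c,c']_n$ for the sequence which agrees with $c$ in the first $n$ places and with $c'$ afterwards.

**Lemma 7.** *Let $x^0,x^1\in C^n$ have the same summary $s_n$, and let $y^0,y^1\in C^{\mathbb N}$. Then*
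$$f(x^0y^0)+f(x^1y^1)=f(x^0y^1)+f(x^1y^0).$$

**Proof.** Let $\theta,\xi$ be independent fair bits, with addition modulo 2. During the first $n$ stages the state is $(z,z')=(\xi,\theta)$, and the outcomes spell $x^{\theta+\xi}$. At stage $n+1$ the state is $(0,\theta)$. The action $a$ at that stage changes the concealed state permanently to $\theta+a$, and the outcomes from that stage on spell $y^{\theta+a}$. All other actions are ignored.

The posterior at stage $n+1$ does not depend on $\xi$. Every Markov plan therefore earns the mean of the four values in the assertion. The plans $a=\xi$ and $a=\xi+1$ earn half the left side and half the right side, respectively. By (3) neither exceeds the mean, so they are equal. ∎

**Lemma 8.** *If $s_n(c)=s_n(c')$ at the times $n=n_1<n_2<\cdots$, then $f([c,c']_{n_i})\to f(c)$.*

**Proof.** We may assume $n_1>0$, and put $n_0=0$. For $\beta\in\{0,1\}^{\mathbb N}$, form the sequence which on $(n_{i-1},n_i]$ agrees with $c$ if $\beta_i=0$ and with $c'$ if $\beta_i=1$. Let $F(\beta)$ be its value under $f$. All these sequences have the same summary at each time $n_i$.

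Apply Lemma 7 at $n_{i-1}$ and at $n_i$. It shows that changing $\beta_i$ from 0 to 1 changes $F$ by an amount $d_i$ independent of the other coordinates. Since $F$ is bounded, $\sum|d_i|<\infty$. The Borel function
$$H(\beta)=F(\beta)-\sum_id_i\beta_i$$
is unchanged when finitely many coordinates are altered. It suffices to prove that $H$ is constant, for then $f([c,c']_{n_i})-f(c)=\sum_{k>i}d_k\to0$.

By the topological zero–one law, a Borel set which is invariant under finite alterations is meager or comeager [12, Theorem 8.47]. So $H$ equals a constant $H^*$ on the intersection of a decreasing sequence of dense open sets $O_j$.

Choose consecutive nonempty finite intervals $I_1,I_2,\dots$ covering $\mathbb N$, and $w\in\{0,1\}^{\mathbb N}$, such that every sequence agreeing with $w$ on $I_j$ lies in $O_j$. This is possible because there are only finitely many prefixes before $I_j$, and the word on $I_j$ can be extended for each of them in turn. Then $H=H^*$ at every sequence which agrees with $w$ on infinitely many $I_j$.

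Suppose $D=H^*-H(\beta)\ne0$ for some $\beta$. Choose $m$ such that the sum of the $|d_i|$ beyond $I_m$ is less than $|D|/8$. For $\chi\in\{0,1\}^{\mathbb N}$, obtain $\beta^\chi$ by replacing $\beta$ with $w$ on each $I_{m+l}$ for which $\chi_l=1$. For a suitable constant $F_0$,
$$\big|F(\beta^\chi)-F_0-D\cdot\mathbf 1\{\chi_l=1\text{ infinitely often}\}\big|<|D|/8.\tag{4}$$

Take the model of Theorem 6 if $D>0$, and that of Lemma 4 if $D<0$. Let $\chi_l$ indicate a mark at its stage $l$. Slow this model down so that stage $l$ occupies all the outcome times belonging to $I_{m+l}$. The state is held fixed before the first of these blocks and within each block. The transition is made at the last stage of the block, using the action chosen there. Let the outcomes spell the sequence corresponding to $\beta^\chi$. This is a small MDM, and every plan of the original model can be played in it.

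At the start of a block the summary is nonrandom, and within the block it is a function of the current state $(z,z')$. So the enlarged posterior is a function of $z$ and the original posterior. Every Markov plan of the slowed model thus induces a Markov plan of the original one. By (4), and by Theorem 6 or Lemma 4, some plan exceeds all Markov plans by at least $|D|/2-|D|/4$. This contradicts (3). ∎

**Theorem 9.** *For a criterion $f$ and a bounded summary, the following are equivalent.*

(a) *There are Borel functions $r_k$ such that*
$$f(c)=\sum_{k=1}^\infty r_k(s_{k-1}(c),c_k)\qquad\text{for all }c,$$
*with uniformly bounded partial sums.*

(b) $W(f)=0$.

(c) *In every MDM, for each plan $\Pi$ there is a deterministic Markov plan $g$ with $G_g\ge G_\Pi$.*

(d) *In every small MDM, the supremum over Markov plans equals the supremum over all plans.*

*For the trivial summary, these conditions hold exactly for the criteria*
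$$f(c)=r_0+\sum_kr_k(c_k),\qquad\sum_k\sup|r_k|<\infty .$$

**Proof.** Bounded convergence gives (a) ⇒ (b). Lemma 1 gives (b) ⇒ (c), and (c) ⇒ (d) is clear. Assume (d). We shall attach a standard continuation to every value of the summary, and show that the resulting approximations of $f$ converge.

Say that $b$ *joins* $c$ at time $m$ if $s_m(b)=s_m(c)$ and $b_k=c_k$ for $k>m$. It then joins $c$ at all later times as well. Write $c\to c'$ if, for every $n$, some sequence agrees with $c$ in the first $n$ places and joins $c'$. This relation is reflexive, and splicing shows that it is transitive. Call $c$ and $c'$ equivalent if $c\to c'$ and $c'\to c$.

Sequences whose summaries agree infinitely often are equivalent. If $|S_k|\le K$ for all $k$, then among any $K+1$ sequences two have this property. So there are finitely many classes. Choose representatives $c^1,\dots,c^r$.

Let $s$ be a possible value of $s_n$. Call a triple $(i,l,b)$ *admissible* for $(n,s)$ if $0\le l\le n$, $s_n(b)=s$, and $b$ agrees with $c^i$ in the first $l$ places and joins $c^i$. An admissible triple with $l=0$ exists: take any $c$ with $s_n(c)=s$, and use $c\to c^i$ for its representative. Choose an admissible triple with maximal $l$, and denote its sequence by $b^{n,s}$. Put
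$$f_n(c)=f\big([c,b^{n,s_n(c)}]_n\big).$$

Then $|f_n|\le\sup|f|$, and $f_0$ is constant. The sequences defining $f_n(c)$ and $f_{n-1}(c)$ share their first $n-1$ terms, and their remaining terms are determined by $e_n(c)$. By Lemma 7, $f_n-f_{n-1}$ is a Borel function of $e_n$. To obtain (a), it remains to prove that $f_n(c)\to f(c)$.

Fix $c$, and let $(i_n,l_n,b^n)$ be the triple chosen for $(n,s_n(c))$. We first show that $l_n\to\infty$. Let $c^i$ represent $c$, and fix $l$. Some sequence agrees with $c^i$ in the first $l$ places and joins $c$ at a time $m\ge l$. For $n\ge m$ we may follow it up to time $n$ and then join $c^i$, since $c\to c^i$. Hence $l_n\ge l$.

Suppose that $|f_n(c)-f(c)|\ge\varepsilon>0$ for infinitely many $n$. Among these choose $n_1<n_2<\cdots$ with a common index $i_{n_k}=i$, together with times $m_k\ge n_k$, such that $b^{n_k}$ joins $c^i$ at $m_k$ and $l_{n_{k+1}}>m_k$. Put $m_0=0$, and let $b$ agree with $b^{n_k}$ on $(m_{k-1},m_k]$. At time $m_k$ the sequences $b^{n_k}$, $c^i$ and $b^{n_{k+1}}$ have the same summary. Therefore
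$$s_{n_k}(b)=s_{n_k}(c),\qquad s_{m_k}(b)=s_{m_k}(c^i).$$

By Lemma 8, $f([c,b]_{n_k})\to f(c)$. The sequences $[c,b]_{n_k}$ and $[c,b^{n_k}]_{n_k}$ agree up to time $m_k$, have summary $s_{m_k}(b)$ there, and continue as $b$ and $c^i$, respectively. So by Lemmas 7 and 8,
$$f([c,b]_{n_k})-f_{n_k}(c)=f(b)-f([b,c^i]_{m_k})\to0 .$$
Thus $f_{n_k}(c)\to f(c)$, a contradiction. This proves (a).

For the trivial summary, the arguments of the $r_k$ vary independently. Boundedness of the partial sums then forces the oscillations of the $r_k$ to be summable. Subtracting from each $r_k$ its value at a fixed outcome gives the last assertion. ∎

**6. Concluding remarks.** Theorem 9 decides whether a finite enlargement of the concealed state can rescue the reduction for the usual infinite-horizon criteria.

Recall that a deterministic Muller automaton on a finite alphabet accepts a sequence according to the set of its states visited infinitely often. We assume all states reachable. A *loop* is the set of states on a nonempty closed path. The automaton is *weak* if, within each strongly connected component, the loops are either all accepting or all rejecting.

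**Theorem 10.** (a) *Let $f$ be nonconstant and unchanged by altering finitely many outcomes. Then* (3) *fails for every bounded summary. This applies to the lim sup, the lim inf, and the upper and lower pathwise averages.*

(b) *Let $f$ be the indicator of acceptance by a deterministic Muller automaton. If the automaton is weak, its state is a summary with $W(f)=0$. Otherwise* (3) *fails for every bounded summary.*

(c) *For every such automaton there are summaries with $W(f)=0$ for which $|S_k|$ tends to infinity arbitrarily slowly.*

**Proof.** If (3) holds for a bounded summary, then by Theorem 9 $f$ is a pointwise limit of functions of finitely many outcomes. Consider any family of sequences obtained by choosing between two words in each of infinitely many consecutive blocks. As a function of the choices, $f$ is then a pointwise limit of continuous functions on $\{0,1\}^{\mathbb N}$. By Baire's theorem it has a point of continuity.

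(a) Choose at each place between the terms of two sequences with different values of $f$. Both values are attained on dense sets, so there is no point of continuity.

(b) Suppose the automaton is weak, and let $\varphi$ be the indicator of the components with accepting loops. Then $f=\lim\varphi(s_k)$, which is a telescoping sum as in Theorem 9(a).

Otherwise some component, regarded as a loop, has the opposite status to a loop contained in it. Go to a state of the smaller loop. Then choose repeatedly between two closed paths of equal length which traverse these two loops. Acceptance depends on whether the larger loop is chosen infinitely often, so again there is no point of continuity.

(c) Fix a sufficiently sparse sequence $k_1<k_2<\cdots$. Let $s_k$ consist of the current state of the automaton and, for each $k_j\le k$, the set $V_{jk}$ of states visited between times $k_j$ and $k$. The probability that $V$ is the set visited infinitely often equals $\lim_j\lim_kP(V_{jk}=V)$. It is therefore determined by the one-stage distributions. ∎

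Borel measurability is used in an essential way in Theorem 9. Under the continuum hypothesis there are medial limits [16], which are universally measurable extensions of the ordinary limit that commute with integration. For $C=\{0,1\}$, the medial limit of $(c_k)$ is not of the form in Theorem 9, yet its expectation is determined by the one-stage distributions.

The model of Theorem 6 is nonstationary, as the models of [17] are allowed to be. It can be made stationary by including the stage number in a countable concealed state. Lemma 4 shows that for the lim inf a finite stationary model already suffices. We have not decided whether Markov plans suffice for the lim sup in all stationary models with finite $Z$, $Z'$ and $A$.
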